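# Sharp Bounds on Mean Absolute Errors for Vector-to-Vector Regression with Narrow Hidden Layers and a Wide Top Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far depth can reduce the mean absolute error (MAE) of a ReLU network from $\mathbb R^d$ to $\mathbb R^q$ whose wide top hidden layer is fed by only $w$ units, where $2\le w<q$. Let the top layer have $n$ units, and let $k\ge\sqrt{n\ln n}$ layers of a fixed width, at least $\max\{d+3,w+1\}$, precede the bottleneck. For Hölder targets of order $r\le1$ with $r(q-w)\ne d$, the worst-case approximation error has the exact order

$$k^{-2r/d}+n^{-\frac{w}{q-w}}\,(n\ln n)^{-\left(\frac rd-\frac1{q-w}\right)_+}.$$

The second term is a floor that no depth removes. When $r(q-w)=d$, we obtain its exact exponent. The result extends to any fixed number of wide layers, and to all orders $r<d/(q-w)$.

## I. Introduction

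Vector-to-vector regression uses one model to predict all coordinates of an output $y\in\mathbb R^q$ from an input $x\in\mathbb R^d$. The data follow

$$y=f(x)+e, \tag{1}$$

with an unknown map $f$ and noise $e$. In image super-resolution, speech bandwidth extension, and the prediction of physical fields from a few parameters, $q$ exceeds $d$.

Qi, Du, Siniscalchi, Ma and Lee [1] analyze deep neural networks (DNNs) for this problem by splitting the MAE into approximation, estimation and optimization errors. Their Theorem 2 concerns $k$ hidden layers of at least $d+2$ units each, with $n$ units in the top one. For smoothness $r$, it states the approximation error

$$O\big(q\,(n+k-1)^{-r/d}\big). \tag{2}$$

Depth and top width are interchangeable in (2), and the width required below the top does not involve $q$.

Suppose that the lower layers have exactly $w=d+2$ units and that $q>w$. Every prediction then lies on a piecewise flat set of dimension at most $w$, which is fixed by the top layer. Depth can only improve the choice of a point on this set, so (2) cannot hold for all $k$. On the other hand, a finely folded set can pass very close to every value of $f$. We therefore ask: *how much accuracy can depth add to a top layer of a given width, and at what depth does the gain stop?*

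Section II reviews earlier work and describes the answer. Section III fixes notation. Section IV proves matching upper and lower bounds. Section V derives the useful depth and lists the cases left open, and Section VI concludes. The appendices prove the lemmas.

## II. Related Work and Contribution

Scalar approximation by ReLU networks is well understood. Depth $k$ at constant width gives the rate $k^{-2r/d}$ [2], [3]. Width $O(n)$ and depth $O(k)$ give $(n^2k^2\ln n)^{-r/d}$, by Shen, Yang and Zhang [4] for $r\le1$ and by Nagler [5] for all $r$. Running these constructions for each output requires at least $q$ units in the later layers. For vector outputs, the least uniform width for density in $L^p(\mathbb R^d;\mathbb R^q)$ is $\max\{d+1,q\}$ [6]. Hernandez and Zuazua [7] obtain the rate $k^{-1/d}$ for first-order smoothness at width $\max\{d+1,q+1\}$. These results do not quantify the cost of a bottleneck narrower than $q$.

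The closest work concerns generative networks. Bailey and Telgarsky [8] approximate the uniform distribution on a $q$-dimensional cube from $w$ latent variables. For $\ell$ layers of width $n$, they count affine pieces to obtain the lower bound $n^{-w\ell/(q-w)}$, and they match its exponent under divisibility conditions. Yang, Li and Wang [9] instead memorize points of a low-dimensional target, which gives a rate governed by the number of parameters.

We show that these two mechanisms can be used at full strength in the same layers, and that this is optimal. The wide layers can hold $B\asymp(\text{number of parameters})\cdot\ln n$ useful bits and create $P\asymp n^{w\ell}$ affine pieces. If $r(q-w)<d$, the range of a Hölder map can be as hard to approach as a full cube, and the floor is $P^{-1/(q-w)}$. If $d/(q-w)<r\le1$, the bits locate the range within $B$ small cubes, and each cube receives $P/B$ pieces. The floor becomes

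$$B^{-r/d}\,(B/P)^{1/(q-w)},$$

which is smaller by a power of $n$ than either mechanism gives alone. To our knowledge, neither this rate nor a matching lower bound for Hölder targets was known.

Several tools are borrowed. The upper bounds use bit extraction [10], [2], [11], difference coding [12], [5], two-layer tables [13], and the reuse of a few local shapes [14]. The sign counting follows [15]; see [3] for its use in $L^p$ lower bounds. Lemma 3 adapts a martingale argument of Shmerkin and Suomala [16].

Lemma 4 is the main new geometric step. It uses random choice and deletion, as Carbery [17] and Orponen [18] do for sets that meet every tube sparsely. Here the set must also be a Hölder image and must avoid flats of dimension $w$. To achieve this without a logarithmic loss, we make chord directions depend on scale, an idea that appears for lattice walks in Gerver and Ramsey [19].

## III. Preliminaries

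### A. Notations

- The integers $d,\ell\ge1$, $2\le w<q$, $W\ge\max\{d+3,w+1\}$ and the real number $r>0$ are fixed.
- $C$, $O(\cdot)$, $\lesssim$ and $\asymp$ involve constants that depend only on the fixed quantities. The width $n$ is always sufficiently large.
- $c=q-w$, $\alpha=r/d$ and $\bar\alpha=\min\{r,1\}/d$.
- $\Omega=[0,1)^d$. Both $\|\cdot\|$ and $\operatorname{dist}$ refer to the maximum norm.
- $\sigma(t)=t_+=\max\{t,0\}$. The activation in [1] is defined by a limit and equals $\sigma$.
- $\mathcal C^r$ is the unit Hölder ball of maps $\mathbb R^d\to\mathbb R^q$. All derivatives of order at most $\lceil r\rceil-1$ are bounded by $1$. Those of the top order are Hölder with exponent $r-\lceil r\rceil+1$ and constant $1$.
- A *flat* is a $w$-dimensional affine subspace of $\mathbb R^q$.

### B. Standard Facts

- **Interpolation.** Fix $m$ disjoint compact intervals. On their union, every function that is affine on each interval is an affine combination of the same $2m$ units $\sigma(t-a)$, where $a$ runs over the endpoints. Also, one unit with a large bias carries a bounded quantity through a layer.
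- **Warren's bound** [20]. Any $T$ real polynomials of degree at most $D\ge1$ in $s$ variables realize at most $(8eDT)^s$ sign vectors in $\{-,0,+\}^T$.
- **Concentration.** Let a sum of $T$ independent variables in $[0,b]$ have mean at most $\mu$. The probability that it reaches $\mu+t$ is at most $\exp(-2t^2/(Tb^2))$ (Hoeffding) and at most $\exp(-t^2/(2b(\mu+t)))$ (Bernstein).
- **Neighborhoods of flats.** Inside a unit cube, the $\tau$-neighborhood of a flat has volume $O(\tau^c)$. For $\tau\le1$, it contains $O(\tau^{-w})$ points of any grid of spacing $\tau$ in that cube.
- **Nets of flats.** Let $R\ge1\ge\tau$. Discretizing a base point and an orthonormal frame gives a net of at most $(2R/\tau)^C$ flats. Every flat meeting $[-R,R]^q$ has an isometric parametrization that stays within $\tau$ of that of a net flat, as long as either lies in this cube.

### C. Bottleneck DNNs and MAE

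**Definition 1.** A *trunk* $g:\mathbb R^d\to\mathbb R^w$ consists of $k$ ReLU layers of width $W$, followed by one of width $w$. A *head* $h:\mathbb R^w\to\mathbb R^q$ consists of $\ell$ ReLU layers of width $n$ and an affine output map. Weights and biases are unrestricted. The MAE and the worst-case approximation error are

$$\mathcal L(h\circ g,f)=\int_\Omega\|h(g(x))-f(x)\|_1\,dx,\qquad \mathcal E(k,n)=\sup_{f\in\mathcal C^r}\inf_{g,h}\mathcal L(h\circ g,f).$$

The error $\mathcal E$ is nonincreasing in $k$ and $n$. A single wide top layer is the case $\ell=1$. We put

$$S=n^{\min\{\ell,2\}},\quad B=S\ln n,\quad P=n^{w\ell},\quad \Phi_\alpha(n)=P^{-1/c}B^{-(\alpha-1/c)_+}. \tag{3}$$

A head has $O(S)$ parameters. Since $w\ge2$, we have $B/P\to0$.

## IV. Bounding MAE for Vector-to-Vector Regression Through a Bottleneck

We first separate the error caused by the head and bound it from both sides. We then account for finite depth and combine the bounds.

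### A. Error Decomposition of MAE

Let $\mathcal D(h,f)=\int_\Omega\inf_z\|h(z)-f(x)\|_1\,dx$. Then

$$\mathcal L(h\circ g,f)=\underbrace{\mathcal D(h,f)}_{\text{Head error}}+\underbrace{\mathcal L(h\circ g,f)-\mathcal D(h,f)}_{\text{Trunk error}},$$

and both terms are nonnegative. Hence

$$\mathcal E(k,n)\ge\mathcal E_\infty(n):=\sup_{f\in\mathcal C^r}\inf_h\mathcal D(h,f). \tag{4}$$

This floor remains valid if the trunk is replaced by an arbitrary measurable map.

### B. An Upper Bound for Head Error

We need a head whose range passes near $f$ and whose latent codes are easy to compute.

**Theorem 1.** *For each $f\in\mathcal C^r$ there are a head $h$ and a partition of $\Omega$ into at most $S$ congruent dyadic boxes, called blocks, with the following property. Each block has a label of $O(\ln n)$ bits. Given the label of the block of $x$, $O(\ln n)$ leading bits of $x$, and an $O(\ln n)$-bit vector $y\in\mathbb R^q$, a Boolean circuit of size $(\ln n)^{O(1)}$ computes an $O(\ln n)$-bit vector $z\in[0,\infty)^w$ with*

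$$\|h(z)-f(x)\|\le\|y-f(x)\|+C\Phi_{\bar\alpha}(n). \tag{5}$$

*In particular, $\mathcal E_\infty(n)\lesssim\Phi_{\bar\alpha}(n)$.*

*Proof.* **Step 1: reading digits.** Let $m\asymp n$ be a power of two, small enough that the layers of $O(m)$ units built below have width at most $n$. For $1\le i\le w$, let $p_i(0),\dots,p_i(m-1)$ be distinct nonnegative integers. We use latent vectors

$$z_i=p_i(t_{i1})+\sum_{j=2}^{\ell}t_{ij}m^{1-j}+\tfrac12u_im^{1-\ell}, \tag{6}$$

with digits $t_{ij}\in\{0,\dots,m-1\}$ and $u_i\in[0,1]$.

Put $s_{i1}=z_i-p_i(t_{i1})$ and $s_{ij}=ms_{i,j-1}-t_{ij}$. Then $s_{i\ell}=u_i/2$ and $0\le s_{ij}\le1-\gamma$, where $\gamma=m^{1-\ell}/2$. By interpolation, layer 1 supplies $s_{i1}$ and all functions of $t_{i1}$. Layer $j$, applied to $ms_{i,j-1}=t_{ij}+s_{ij}$, supplies $s_{ij}$ and all functions of $t_{ij}$.

Define the *address* to be $t_{11}$ if $\ell=1$, and $(t_{11},t_{12})$ otherwise. In the second case, put $v_t=K(ms_{11}-t+\gamma/2)$. For any functions $b_t$ and sufficiently large $K$, layer 2 computes

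$$\sigma\big(v_t+b_t(t_{11})\big)-\sigma(v_t)=b_t(t_{11})\,\mathbf 1\{t_{12}\ge t\}.$$

Summing over $0\le t<m$ gives any prescribed function of the address.

Carrying partial sums forward, the head can therefore output any sum of an affine function of $u$, functions of single digits, and a function of the address.

**Step 2: locating the target.** If $\bar\alpha\le1/c$, take one block $Q=\Omega$, with $F_Q=0$, $\delta=1$ and $p_i(t)=t$. Call all bits of all digits *free*.

Now suppose $\bar\alpha>1/c$. Let $L$, and then $N$, be the largest powers of two with

$$L\,3^{qL}\le m/2,\qquad N^d\le Lm^{\min\{\ell,2\}}/2.$$

Thus $L\asymp\ln n$ and $N^d\asymp B$. Divide $\Omega$ into cubes of side $1/N$, and group them into blocks of $L$ consecutive cubes along the first axis.

Choose a power of two $\delta\asymp B^{-\bar\alpha}$ that bounds $\|f(x)-f(x')\|$ whenever $\|x-x'\|\le1/N$. For each cube $Q$, round the value of $f$ at its lower corner down to $F_Q\in\delta\mathbb Z^q$. Then $\|f-F_Q\|\le2\delta$ on $Q$. Within a block, $F_Q/\delta$ moves by steps in $\{-1,0,1\}^q$. So the cube in position $\beta\in\{0,\dots,L-1\}$ satisfies

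$$F_Q=F_{\rm first}+\delta\,\Gamma(\pi,\beta),$$

where $F_{\rm first}$ is the value on the first cube, $0\le\pi<3^{qL}$ encodes the steps, and $\Gamma(\pi,\beta)$ sums the first $\beta$ of them.

Give the blocks distinct addresses so that $t_{11}$ determines $\pi=\pi(t_{11})$. This is immediate for $\ell=1$. For $\ell\ge2$, grouping the blocks by $\pi$ uses at most $m/2+3^{qL}\le m$ values of $t_{11}$. Put $\pi(t)=0$ for unused values. With $\beta(t)=t\bmod L$, set

$$p_1(t)=3mL\,\pi(t)+t,\qquad p_2(t)=3m\,\beta(t)+t,\qquad p_i(t)=t\quad(i>2).$$

Then

$$z_1+z_2\in3m\big(L\pi(t_{11})+\beta(t_{21})\big)+[0,2m].$$

These are at most $m$ disjoint intervals, so $2m$ further units in layer 1 supply $\Gamma(\pi(t_{11}),\beta(t_{21}))$. Since $F_{\rm first}$ is a function of the address, the head can output $F_Q$.

The cube $Q$ is selected by the address and the $\log_2L$ lowest bits of $t_{21}$. Call all remaining digit bits *free*. Their number is $\log_2(P/B)+O(1)$.

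**Step 3: filling the small cubes.** Divide the free bits into $c$ groups of $b$ bits, leaving fewer than $c$ unused. Read the groups as binary fractions $\nu_1,\dots,\nu_c\in[0,1)$. Each $\nu_i$ is a sum of functions of single digits. Hence there is a head with

$$h(z)=F_Q-2\delta\mathbf 1+4\delta\,(u_1,\dots,u_w,\nu_1,\dots,\nu_c).$$

Given $y$, clip $(y-F_Q+2\delta\mathbf 1)/(4\delta)$ to $[0,1]^q$ and round it to $b$-bit fractions $(u,\nu)$. Since $\|f(x)-F_Q\|\le2\delta$, clipping does not increase the error. Rounding adds at most $4\delta2^{-b}\asymp\Phi_{\bar\alpha}(n)$. This proves (5).

The label of a block consists of its address, $\pi$ and $F_{\rm first}$. Computing (6) from the stated data takes polynomial time on $O(\ln n)$ bits, which gives the circuit. The last assertion follows by taking $y$ to be a rounding of $f(x)$. ∎

### C. A Lower Bound for Head Error

We build hard targets from step functions.

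**Definition 2.** A map $U=\sum_{j\ge0}U^{(j)}:\Omega\to\mathbb R^q$ is *admissible* if $U^{(j)}$ is constant on dyadic cubes of side $2^{-j}$ and

$$\|U^{(j)}\|\le2^{-jr}t_j,\qquad \sum_jt_j^{1/(r+1)}\lesssim1.$$

**Lemma 1.** *An admissible map agrees with an element of $C\cdot\mathcal C^r$ outside a set of volume at most $1/16$.*

Heads are closed under scaling of the output. To prove a lower bound of order $\tau$, it therefore suffices to find an admissible map that every competitor misses by at least $\tau$ on a set of volume at least $1/8$.

An activation pattern of a head is *feasible* if some $z\in\mathbb R^w$ produces it. Each feasible pattern defines an affine map on all of $\mathbb R^w$. Let $\Sigma(h)\supseteq h(\mathbb R^w)$ be the union of the ranges of these maps.

**Lemma 2.** *The set $\Sigma(h)$ lies in $O(P)$ flats. Given $\tau>0$ and points $y_1,\dots,y_T$, at most $(nT)^{CS}$ sets $\{i:\operatorname{dist}(y_i,\Sigma(h))\le\tau\}$ arise as $h$ varies.*

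**Lemma 3.** *If $rc<d$, there is an admissible $U$ with $\operatorname{vol}\{x:\operatorname{dist}(U(x),V)\le\tau\}\lesssim\tau^c$ for all flats $V$ and all $\tau>0$.*

**Lemma 4.** *If $rc>d$, there is $r_1\in(0,r)$ such that the following holds for every $J$. There are a map $F=\sum_{j=0}^JF^{(j)}$ and a set $G$ containing at least half of the dyadic cubes of side $2^{-J}$ such that:*

1. *$F^{(j)}$ is constant on dyadic cubes of side $2^{j-J}$, and $\|F^{(j)}\|\le2^{r_1j}$.*
2. *For every flat $V$, at most $C$ cubes $Q\in G$ satisfy $\operatorname{dist}(F(Q),V)\le1$, with $C$ independent of $J$.*

Appendix A proves Lemmas 1 and 2. Appendix B proves Lemmas 3 and 4.

**Theorem 2.** *If $rc\ne d$, then $\mathcal E_\infty(n)\gtrsim\Phi_\alpha(n)$. If $rc=d$, then $\mathcal E_\infty(n)\ge n^{-o(1)}\Phi_\alpha(n)$.*

*Proof.* Suppose $rc<d$. Take $U$ from Lemma 3, and let $\tau$ be a small constant times $P^{-1/c}$. By Lemma 2, for every head, $U(x)$ is within $\tau$ of $\Sigma(h)$ on a set of volume at most $CP\tau^c\le1/2$. Lemma 1 gives the claim.

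Suppose $rc>d$. For a large constant $K$, choose $M=2^{Jd}$ with $KB\le M<2^dKB$. For large $n$ we have $M\le P$. Take $F$ and $G$ from Lemma 4, and put

$$\tau=\kappa(M/P)^{1/c},\qquad Z=\tau\mathbb Z^q\cap[0,\tfrac12]^q,$$

where $\kappa\le1/2$ is a small constant. Give the cubes independent uniform vectors $\zeta_Q\in Z$. Say that $h$ *covers* $Q\in G$ if $\operatorname{dist}(F(Q)+\zeta_Q,\Sigma(h))\le\tau$.

Fix $h$. A flat can be within $\tau$ of $F(Q)+\zeta_Q$ only if it is within $1$ of $F(Q)$. This happens for $O(1)$ cubes of $G$, and for each of them the probability is $O(\tau^c)$. The expected number of covered cubes is thus at most $CP\tau^c\le M/8$ for small $\kappa$. By Hoeffding's inequality,

$$\Pr\{h\text{ covers at least }M/4\text{ cubes}\}\le e^{-M/32}.$$

This event depends on $h$ only through which of the points $F(Q)+\zeta$, with $Q\in G$ and $\zeta\in Z$, lie within $\tau$ of $\Sigma(h)$. There are at most $n^C$ such points. By Lemma 2, there are at most $e^{C_1B}$ distinct events. Because $1\le M\le P$, the constant $C_1$ does not depend on $K$.

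Take $K>32C_1$. Then some choice of the $\zeta_Q$ leaves at least $M/4$ cubes of $G$ uncovered for every head.

The map $U=2^{-Jr}(F+\zeta)$ is admissible, since its component on cubes of side $2^{j-J}$ is bounded by $2\cdot2^{(j-J)r}2^{-(r-r_1)j}$. Lemma 1 now yields

$$\mathcal E_\infty(n)\gtrsim2^{-Jr}\tau\asymp B^{-\alpha}(B/P)^{1/c}=\Phi_\alpha(n).$$

Finally, suppose $rc=d$. For $r'>r$, the ball $\mathcal C^{r'}$ lies in a constant multiple of $\mathcal C^r$. The previous case gives $\mathcal E_\infty(n)\gtrsim P^{-1/c}B^{-(r'-r)/d}$, with a constant depending on $r'$. Since $r'-r$ can be arbitrarily small, the claim follows. ∎

### D. Bounds for Finite Depth

The next lemma, proved in Appendix C, turns the circuit of Theorem 1 into a trunk.

**Lemma 5.** *Suppose a fixed-point vector $z(x)\in[0,\infty)^w$ is computed from the first $s$ bits of each coordinate of $x$ by a Boolean circuit of size $s$ with $O(1)$ table lookups. Suppose each table holds at most $T$ bits in total, and each index, word and output has at most $s$ bits. Then for every $\eta>0$, a trunk of depth $O(\sqrt T+s^2)$ equals $z(x)$ outside a set of volume at most $\eta$. Its output is bounded on $\Omega$ independently of $\eta$.*

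**Theorem 3.** *If $k^2\ge B$, then $\mathcal E(k,n)\lesssim k^{-2\alpha}+\Phi_{\bar\alpha}(n)$.*

*Proof.* We first attain this error with depth $O(k)$. By monotonicity we may assume $k\le n^C$, since the second term dominates for larger $k$.

Choose powers of two $N,L,\epsilon$ with $N^d\asymp k^2$, $L\asymp\ln n$ and $\epsilon\asymp N^{-r}\asymp k^{-2\alpha}$. Put $R=\lceil r\rceil$. Round the values of $f$ on $\mathbb Z^d/N$ to $\epsilon\mathbb Z^q$.

On a grid cube with lower corner $x_Q$, interpolate the rounded values at $x_Q+\{0,\dots,R-1\}^d/N$ by a tensor product polynomial. This interpolation reproduces Taylor polynomials of degree $R-1$ and has bounded operator norm. Its error on the cube is therefore $O(\epsilon)$.

Group the cubes into runs of $L$ along the first axis. One run uses $R^{d-1}$ lines of $L+R-1$ grid points. On each line, the $R$-th differences of the rounded values are $\epsilon$ times bounded integer vectors. The first $R$ values and these differences describe the line in $O(\ln n+L)=O(L)$ bits. Hence a table of all runs holds $O(N^d)=O(k^2)$ bits. The table of block labels from Theorem 1 holds $O(B)=O(k^2)$ bits.

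Given $O(\ln n)$ leading bits of $x$, look up its run and its block. A circuit of size $(\ln n)^{O(1)}$ evaluates the interpolant at the truncation of $x$ and obtains $y$ with $\|y-f(x)\|\lesssim\epsilon$. It then computes the vector $z$ of Theorem 1.

By Lemma 5, a trunk of depth $O(k)$ does the same outside a set whose contribution to the MAE is arbitrarily small. Thus, for an integer constant $C_0$,

$$\mathcal E(C_0k,n)\lesssim k^{-2\alpha}+\Phi_{\bar\alpha}(n).$$

Apply this with $\lfloor k/C_0\rfloor$ and $\lfloor n/(2C_0)^2\rfloor$ in place of $k$ and $n$. The hypothesis is preserved, and the bound changes by a constant factor. ∎

**Theorem 4.** *For every $k\ge1$, we have $\mathcal E(k,n)\gtrsim(k^2+B)^{-\alpha}$.*

*Proof.* Fix $T$ inputs. We count the sign vectors of the first output coordinate.

The trunk has $O(k)$ parameters and $2^{O(k)}$ possible activation patterns. For a fixed input and pattern, its preactivations are polynomials of degree at most $k+1$ in the parameters. By Warren's bound, it has at most $(T2^{Ck})^{Ck}$ joint patterns on the inputs. Once the patterns of the earlier layers are fixed, each layer of the head, and then the output, multiplies the count by at most $(knT)^{C(k+S)}$. The logarithm of the count is therefore at most

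$$C\big(k^2+(k+S)\ln(knT)\big).$$

We have $(k+S)\ln(kn)\lesssim k^2+B$. So there is $T=2^{Jd}\asymp k^2+B$, with a large enough constant, for which the count is at most $e^{T/32}$.

Assign independent uniform signs $\zeta_Q$ to the $T$ dyadic cubes of side $2^{-J}$. Fix an offset $a\in[0,2^{-J})^d$, and consider the inputs $x_Q+a$. With probability at least $1-e^{T/32-T/8}\ge1/2$, every network disagrees in sign with $\zeta$ on at least a quarter of them.

Averaging over $a$ gives one choice of $\zeta$ with which every network disagrees on a set of volume at least $1/8$. The map equal to $(2^{-Jr}\zeta_Q,0,\dots,0)$ on $Q$ is admissible, so Lemma 1 gives $\mathcal E(k,n)\gtrsim T^{-\alpha}$. ∎

### E. An Aggregated Bound for MAE

**Theorem 5.** *Suppose that*

$$r<\frac d{q-w}\qquad\text{or}\qquad\frac d{q-w}<r\le1. \tag{7}$$

*Then $\mathcal E_\infty(n)\asymp\Phi_\alpha(n)$. Moreover, uniformly over $k^2\ge n^{\min\{\ell,2\}}\ln n$,*

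$$\mathcal E(k,n)\asymp k^{-2r/d}+n^{-\frac{w\ell}{q-w}}\Big(n^{\min\{\ell,2\}}\ln n\Big)^{-\left(\frac rd-\frac1{q-w}\right)_+}. \tag{8}$$

*If $r=d/(q-w)$, the upper bounds still hold, and the lower bounds hold up to a factor $n^{-o(1)}$.*

*Proof.* In all these cases $\Phi_{\bar\alpha}=\Phi_\alpha$. Theorems 1 and 3 give the upper bounds. Theorems 2 and 4, together with (4), give the lower bounds. ∎

**Remark 1:** Let $\ell=1$, $w\ge d$, $r\le1$ and $rc\ne d$. The trunk can pass $x$ unchanged, and one hidden layer of width $n$ approximates $\mathcal C^r$ uniformly on $\Omega$ within $O(n^{-r/d})$ [21]. With Theorems 4 and 5, this shows that for *every* $k$ the error is within a factor $O((\ln n)^{r/d})$ of

$$(n+k^2)^{-r/d}+\Phi_\alpha(n).$$

Compared with (2), depth enters quadratically until the floor is reached.

## V. Estimation of the Useful Depth

### A. Equal Widths Below the Top

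We first return to the networks of Section I.

**Proposition 1.** *Assume (7) and $d+1\le w<q$. Consider networks with any number of hidden layers of width $w$, followed by one top layer of width $n$. Their worst-case approximation error over $\mathcal C^r$ has order $\Phi_\alpha(n)$ with $\ell=1$. For Lipschitz targets and $w=d+2$, this order is*

$$\begin{cases}n^{-\frac{d+2}{q-d-2}},&d+2<q<2d+2,\\[4pt] n^{-\frac1d-\frac{d+1}{q-d-2}}\,(\ln n)^{-\frac1d+\frac1{q-d-2}},&q>2d+2.\end{cases}$$

*Proof.* The lower bound is Theorem 2. For the upper bound, take $h$ and $z(x)$ from Theorem 1, with $y$ a rounding of $f(x)$. The map $z$ is bounded and measurable. By [6, Theorem 1], ReLU networks of width $\max\{d+1,w\}=w$ are dense in $L^1(\Omega;\mathbb R^w)$. Approximate $z$ by such a network and merge its affine output map into $h$. Since $h$ is Lipschitz, the additional MAE can be made arbitrarily small. ∎

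### B. The Saturation Depth

The two terms of (8) balance at

$$k_*=\Phi_\alpha(n)^{-d/(2r)}.$$

Since $k_*^2/B\to\infty$, this transition lies inside the range of Theorem 5. Beyond $k_*$, more layers improve the worst-case error by at most a constant factor. Table I gives examples.

**Table I.** Orders of the floor and the saturation depth for $r=1$ and $w=d+2$.

| $d$ | $q$ | $\ell$ | Floor | $k_*$ |
|---|---|---|---|---|
| 1 | 5 | 1 | $n^{-2}(\ln n)^{-1/2}$ | $n(\ln n)^{1/4}$ |
| 2 | 5 | 1 | $n^{-4}$ | $n^4$ |
| 2 | 8 | 1 | $n^{-5/4}(\ln n)^{-1/4}$ | $n^{5/4}(\ln n)^{1/4}$ |
| 2 | 8 | 2 | $n^{-5/2}(\ln n)^{-1/4}$ | $n^{5/2}(\ln n)^{1/4}$ |

For $\ell=1$ and $d/(q-w)<r\le1$, increasing the depth from $\sqrt{n\ln n}$ to infinity divides the error by a factor of order

$$\big(n^{w-1}/\ln n\big)^{1/(q-w)}.$$

The order of this gain depends on neither the input dimension nor the smoothness.

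### C. Discussions

For $r>\max\{1,d/c\}$, Theorems 1 and 2 do not match, and we do not determine the floor. Some restriction on $r$ is necessary in (8). To see this, take $f(x)$ proportional to $(x_1,x_1^2,\dots,x_1^{w+1},0,\dots,0)$ on $\Omega$. The projection of a flat onto the first $w+1$ coordinates lies in a hyperplane. By the Remez inequality, $f$ is then within $\tau$ of that flat on volume $O(\tau^{1/(w+1)})$. Hence $\mathcal E_\infty(n)\gtrsim P^{-(w+1)}$ for every $r$, which exceeds $\Phi_\alpha(n)$ when $r$ is large.

We also leave open the exact order at $rc=d$, and the finite-depth rate when $W=w$. The results concern approximation only. The constructions use large weights of high precision, and we make no claim that training finds them.

## VI. Conclusion

A layer narrower than the output imposes an error floor on a deep regression network. Under (7), we have found the exact order of this floor and of the depth needed to reach it. For rough targets, the floor depends only on the number of affine pieces that the wide layers create. For smoother targets, it also depends on the number of bits they hold, and the two gains multiply. The regimes meet where $d/r$, the Hölder bound on the dimension of the target's range, equals the codimension $q-w$ of the bottleneck.

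## Appendix A

*Proof of Lemma 1.* Let $A\lesssim1$ bound $\sum_jt_j^{1/(r+1)}$, and put $\theta_j=t_j^{1/(r+1)}/(32dA)$. At each level with $t_j>0$, replace the indicator of every cube by a smooth cutoff. Take it to be supported inside the cube and equal to $1$ at distance at least $\theta_j2^{-j}$ from the boundary.

This changes $U$ on volume at most $\sum_j2d\theta_j\le1/16$. The cutoffs of one level have disjoint supports, so that level has Hölder norm

$$\lesssim2^{-jr}t_j(2^j/\theta_j)^r\lesssim t_j^{1/(r+1)}.$$

Summing over $j$ completes the proof. ∎

*Proof of Lemma 2.* Once the pattern of the earlier layers is fixed, the next preactivations are $n$ affine forms in $z\in\mathbb R^w$. They have $O(n^w)$ sign vectors. Thus there are $O(P)$ feasible patterns.

For the second claim, we successively partition the $O(S)$-dimensional parameter space so that the list of feasible patterns of the first $j$ layers is constant on each part. Suppose this is done for $j-1$, and fix one part. For each listed pattern, the preactivations of the first $j$ layers are affine forms in $z$. Their coefficients are polynomials of bounded degree in the parameters.

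An extension of the pattern is feasible exactly when a system of $jn$ strict or weak linear inequalities in $z$ is solvable. By Helly's theorem, this is decided by its subsystems of at most $w+1$ inequalities. By the Tarski–Seidenberg theorem, the solvability of each such subsystem is decided by the signs of $O(1)$ polynomials of bounded degree in its coefficients. So the signs of $n^{O(1)}$ polynomials of bounded degree determine the next list. Warren's bound splits each part into at most $n^{CS}$ parts.

After $\ell$ steps, the full list is fixed on each part. Whether $y_i$ lies within $\tau$ of the range of one listed affine map is again a semialgebraic condition of bounded size. Warren's bound for these $O(PT)$ polynomials finishes the proof. ∎

## Appendix B

*Proof of Lemma 3.* Fix $r<\rho<d/c$, and put $\kappa=d-\rho c>0$. Let $Q_j(x)$ be the dyadic cube of side $2^{-j}$ containing $x$. For any vectors $\xi_Q\in[-1,1]^q$, the map

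$$U(x)=\sum_{j\ge0}2^{-\rho j}\xi_{Q_j(x)}$$

is admissible. Write $U_j$ for the sum over levels below $j$.

Let $\phi$ be the density of $\Xi=\sum_{j\ge0}2^{-\rho j}\xi_j$, where the $\xi_j$ are independent and uniform on $[-1,1]^q$. It has compact support. It is Lipschitz because the sum of the first two terms already has a Lipschitz density. Define

$$\phi_j(y)=\int_\Omega2^{\rho jq}\phi\big(2^{\rho j}(y-U_j(x))\big)\,dx,\qquad Y_j(V)=\int_V\phi_j,$$

where the last integral uses $w$-dimensional measure. We choose the $\xi_Q$ level by level so that

$$Y_j(V)\le A_j:=A\Big(2-\frac1{j+1}\Big)\quad\text{for all flats }V. \tag{9}$$

This holds at $j=0$ for a large constant $A$.

Assume (9) at level $j$, and draw the vectors of that level independently and uniformly. Then $Y_{j+1}(V)$ is a sum of $2^{jd}$ independent terms in $[0,C2^{-\kappa j}]$. Its mean is $Y_j(V)$, because $\Xi$ has the law of $\xi+2^{-\rho}\Xi$ for an independent uniform $\xi$. With $t=(A_{j+1}-A_j)/2$, Bernstein's inequality gives

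$$\Pr\{Y_{j+1}(V)\ge A_j+t\}\le\exp\Big(-\frac{A\,2^{\kappa j}}{C(j+2)^4}\Big).$$

The function $\phi_{j+1}$ is supported in a fixed cube and has Lipschitz constant at most $2^{C(j+1)}$. So a deterministic net of $2^{C(j+1)}$ flats determines $\sup_VY_{j+1}(V)$ within $2^{-j}$. If $A$ is large, then for every $j$ the union bound over this net is below $1$, and $2^{-j}\le t$. Hence some choice satisfies (9) at level $j+1$.

Given $\tau$, take $j$ so large that $\|U-U_j\|+2^{-\rho j}\|\Xi\|\le\tau$ always holds. The volume in the lemma is at most the integral of $\phi_j$ over the $2\tau$-neighborhood of $V$. Integrating (9) over flats parallel to $V$ bounds this by $C\tau^c$. ∎

*Proof of Lemma 4.* Choose $r>r_1>\dots>r_q>d/c$. Then choose $\eta>0$ so small that, with $\theta=\eta r_q$,

$$(1-\eta)r_qc>d,\qquad r_i-r_{i+1}\ge4\theta\quad(1\le i<q).$$

Put $D=\operatorname{diag}(2^{r_1},\dots,2^{r_q})$ and $j'=\lfloor(1-\eta)j\rfloor$.

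Regard the cubes of side $2^{-J}$ as leaves of the dyadic tree. Let $x^j$ be the ancestor of a leaf $x$ at height $j$, that is, of side $2^{j-J}$. Two distinct leaves *split at $j$* if their lowest common ancestor has height $j$. Give the nodes independent uniform vectors $\xi\in[-1,1]^q$, and set

$$F(x)=\sum_{j=0}^JD^j\xi_{x^j}.$$

This satisfies the first requirement.

**Step 1: good leaves.** For a constant $m$, consider two properties of a leaf $x$ and a height $j\ge1$.

- (a) Every leaf $y$ that splits from $x$ at $j$ satisfies $|F_i(y)-F_i(x)|\ge2^{(r_i-\theta)j}$ for at least $w+1$ indices $i$.
- (b) No flat is within distance $1$ of the images of $m$ leaves below $x^j$ that have distinct ancestors at height $j'$.

Suppose (a) fails for $y$. Remove from $F(y)$ the terms of height below $j'$, and call the result $\tilde F(y)$. Coordinate $i$ changes by $O(2^{r_ij'})=O(2^{(r_i-\theta)j})$. So $c$ coordinates of $\tilde F(y)-F(x)$ are $O(2^{(r_i-\theta)j})$.

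This difference contains the term $D^{j-1}\xi_{y^{j-1}}$, which is independent of its other terms. The event therefore has probability $O(2^{-\theta cj})$. It depends on $y$ only through $y^{j'}$, for which there are $O(2^{\eta dj})$ choices. Thus (a) fails with probability $O(2^{-\eta(r_qc-d)j})$.

For (b), subtract the common terms of height at least $j$. The images then lie in a cube of side $O(2^{rj})$. It suffices to test a net of $2^{C_1j}$ flats with distance $2$ in place of $1$, where $C_1$ does not depend on $m$.

Fix a net flat and $m$ leaves as in (b). Condition on all vectors except those of their $m$ ancestors at height $j'$. The images become independent and uniform on boxes with sides at least $2^{r_qj'}$. After applying $D^{-j'}$, the volume bound for flats shows that each image is within $2$ of the flat with probability $O(2^{-r_qcj'})$. Hence (b) fails with probability at most

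$$2^{C_1j}\big(C\,2^{dj-r_qcj'}\big)^m.$$

This is $O(2^{-j})$ for a sufficiently large fixed $m$.

Both failure probabilities are summable in $j$. Fix a large constant $j_0$, and let $G$ consist of the leaves satisfying (a) and (b) for all $j_0\le j\le J$. In expectation, $G$ contains at least half of the leaves. Fix a realization in which it does.

**Step 2: a flat meets few scales.** Fix a flat $V$, and let $X=\{x\in G:\operatorname{dist}(F(x),V)\le1\}$. Let $p_I$, for $|I|=w$, be the maximal minors of a basis matrix of the direction space $V_0$ of $V$.

Suppose $x,y\in X$ split at $j\ge j_0$. Choose $v\in V_0$ within distance $2$ of $F(y)-F(x)$, and put $u=D^{-j}v$. Then $\|u\|\lesssim1$. By (a), for large $j_0$, at least $w+1$ coordinates of $u$ have magnitude at least $2^{-\theta j-1}$.

The minors of $D^{-j}V_0$ are $p_I2^{-j\sum_{i\in I}r_i}$. Choose $I$ to maximize their magnitude, and choose $a\notin I$ with $|u_a|\ge2^{-\theta j-1}$. Write $I_i=(I\setminus\{i\})\cup\{a\}$. Cramer's rule gives

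$$u_a=\sum_{i\in I}\pm\frac{p_{I_i}}{p_I}\,2^{-j(r_a-r_i)}u_i.$$

By maximality, every coefficient has magnitude at most $1$. So for some $i\in I$,

$$2^{-\theta j}\lesssim|p_{I_i}/p_I|\,2^{-j(r_a-r_i)}\le1.$$

Put $\lambda=\log_2|p_{I_i}/p_I|\,/\,(r_a-r_i)$. Since $|r_a-r_i|\ge4\theta$, we obtain $|\lambda-j|\le j/4+C\le j/2$ for large $j_0$.

There are only $O(1)$ triples $(I,i,a)$. Therefore all splitting heights $j\ge j_0$ of pairs in $X$ lie in $O(1)$ windows $[2\lambda/3,2\lambda]$ that depend only on $V$.

**Step 3: counting.** Let $N_j$ be the largest number of elements of $X$ below one node of height $j$. For $j\ge j_0$, property (b) gives $N_j\le mN_{j'}$. If no pair in $X$ splits in $(j',j]$, then $N_j=N_{j'}$.

Follow the sequence $J,J',J'',\dots$ until it falls below $j_0$. Each step multiplies the height by at most $1-\eta$, so only $O(1)$ of the intervals $(j',j]$ meet a window. Only these steps, and possibly the last, contribute a factor $m$. Consequently,

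$$|X|=N_J\le m^{O(1)}2^{dj_0}\lesssim1.\qquad∎$$

## Appendix C

*Proof of Lemma 5.* On a compact set of inputs, a layer of width $W$ can carry $W-1$ real registers and compute one further ReLU of an affine form. It can thus update the registers by an affine map plus a multiple of that ReLU. By interpolation, $O(m)$ layers can add to one register a piecewise affine function, with $m$ pieces, of an affine form in the others. We store all computed bits as the binary digits of one integer register $v<2^{O(s)}$.

**Reading bits.** For $u\in[0,2^J]$, the updates $u\leftarrow\min\{u,2^j-u\}$, for $j=J,J-1,\dots,i$, replace $u$ by $\operatorname{dist}(u,2^i\mathbb Z)$. Each takes one layer. We call this *folding*.

If $y\ge0$ is at distance at least $1/K$ from $2^i\mathbb Z$, its binary digit of weight $2^i$ equals

$$\min\Big\{1,\ K\,\sigma\big(2^{i-1}-\operatorname{dist}(y+2^{i-1},2^{i+1}\mathbb Z)\big)\Big\}.$$

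So one scratch register and $O(s)$ layers suffice to read a bit. Taking $y=v+1/2$ and $K=2$ reads any bit of $v$ exactly.

**Input.** Take $y=x_j$ with $K$ large, and copy the input bits into $v$. This uses $d+2\le W-1$ registers and is correct outside a set of volume at most $\eta$. Clear the other registers. On all of $\Omega$, the value of $v$ lies in a bounded interval independent of $K$. The rest of the computation is a fixed continuous function of $v$, which proves the boundedness claim.

**Gates.** To negate a bit $u$, write $1-u$ at an unused position of $v$. To compute an AND, reserve two adjacent unused positions and add both input bits at the lower one. The carry is their AND. The whole circuit takes $O(s^2)$ layers.

**Lookups.** Suppose a table has $H$ words of $b$ bits, with $Hb\le T$. Arrange it in rows of $\mu$ words, where $\mu\asymp1+\sqrt{H/b}$ is a power of two. There are $O(\sqrt T)$ rows, each of $O(\sqrt T+s)$ bits.

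The map $u\mapsto3\min\{u,1-u\}$ sends each of $[0,1/3]$ and $[2/3,1]$ onto $[0,1]$. So each row has a code in $[0,1]$ whose successive iterates lie in the first interval at the zeros of the row and in the second at its ones.

From the bits of the index, assemble $p=2\mu\cdot\mathrm{row}+\mathrm{column}$ in a third register. Load the row's code into the scratch register $u$ as a function of $p$, using $O(\sqrt T)$ layers. Fold $p$ to $\operatorname{dist}(p,2\mu\mathbb Z)$, which is the column number.

Let $\chi$ be the trapezoid that equals $1$ on $[2/3,1]$ and vanishes outside $(1/3,2)$. Iterate the tent map on $u$. When the current bit belongs to column $t$, perform

$$v\leftarrow v+2^i\chi\big(u+2(p-t)\big),$$

where $i$ is the position reserved for that bit of the word. This copies the bit if $p=t$ and adds zero otherwise. A lookup therefore takes $O(\sqrt T+s^2)$ layers and three registers.

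**Output.** Write the coordinates of $z$, scaled to integers, in $w$ unused fields of $s$ bits, with a zero between consecutive fields. Read and subtract all other bits, and rescale $v$ so that the lowest field starts at position zero.

Folding a copy of $v$ to $\operatorname{dist}(v,2^{s+1}\mathbb Z)$ extracts the lowest field. Subtract it from $v$ and divide by $2^{s+1}$. After $w-1$ rounds, $w\le W-1$ registers hold $z$ up to a fixed scale. Since $z\ge0$, the final ReLU layer of width $w$ outputs $z$. ∎

## References

[1] J. Qi, J. Du, S. M. Siniscalchi, X. Ma, and C.-H. Lee, "Analyzing upper bounds on mean absolute errors for deep neural network based vector-to-vector regression," *IEEE Trans. Signal Process.*, 2020, arXiv:2008.05459.

[2] D. Yarotsky, "Optimal approximation of continuous functions by very deep ReLU networks," *COLT*, 2018.

[3] J. W. Siegel, "Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces," *J. Mach. Learn. Res.*, 2023.

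[4] Z. Shen, H. Yang, and S. Zhang, "Optimal approximation rate of ReLU networks in terms of width and depth," *J. Math. Pures Appl.*, 2022.

[5] T. Nagler, "Optimal approximation of smooth functions by ReLU neural networks," arXiv:2610.22693, 2026.

[6] S. Park, C. Yun, J. Lee, and J. Shin, "Minimum width for universal approximation," *ICLR*, 2021.

[7] M. Hernandez and E. Zuazua, "Quantitative universal approximation and statistical estimation with narrow ReLU networks," arXiv:2612.08525, 2026.

[8] B. Bailey and M. Telgarsky, "Size-noise tradeoffs in generative networks," *NeurIPS*, 2018.

[9] Y. Yang, Z. Li, and Y. Wang, "On the capacity of deep generative networks for approximating distributions," *Neural Networks*, 2022.

[10] P. L. Bartlett, V. Maiorov, and R. Meir, "Almost linear VC-dimension bounds for piecewise polynomial networks," *Neural Computation*, 1998.

[11] G. Vardi, G. Yehudai, and O. Shamir, "On the optimal memorization power of ReLU neural networks," *ICLR*, 2022.

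[12] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, 1959.

[13] Z. Shen, H. Yang, and S. Zhang, "Nonlinear approximation via compositions," *Neural Networks*, 2019.

[14] D. Yarotsky, "Error bounds for approximations with deep ReLU networks," *Neural Networks*, 2017.

[15] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, 2019.

[16] P. Shmerkin and V. Suomala, "Sets which are not tube null and intersection properties of random measures," *J. London Math. Soc.*, 2015.

[17] A. Carbery, "Large sets with limited tube occupancy," *J. London Math. Soc.*, 2009.

[18] T. Orponen, "On the tube-occupancy of sets in $\mathbb R^d$," arXiv:1311.7340, 2013.

[19] J. L. Gerver and L. T. Ramsey, "On certain sequences of lattice points," *Pacific J. Math.*, 1979.

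[20] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, 1968. For the version with zero signs, see P. W. Goldberg and M. R. Jerrum, *Machine Learning*, vol. 18, 1995.

[21] Y. Yang and D.-X. Zhou, "Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression," *Constr. Approx.*, 2024.
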